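# Evaluating untried response thresholds in hybrid SMART-MRT designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted sequential multiple assignment randomized trial (SMART) steps up care for every non-responder and for no responder, so it never tries a second response threshold. We show that a micro-randomized trial (MRT) run during the first stage allows other thresholds to be evaluated. Suppose that $n$ participants each have $m$ prompts randomized 1:1, with $n^{a}\le m\le n^{2-a}$ for some $a>0$, and that response is decided by the sum of $m$ bounded proximal outcomes. We assume bounded carryover, a direct effect of at most order $1/m$ per prompt on the later outcome, and a sum that is spread out across participants. Prompts may help some participants and harm others. For participants whose own data show a prompt effect of size at least $\delta_0$, threshold changes of at least $\sqrt m/\log n$ can be evaluated consistently out to the distance $\delta_0\{m\log(n/\sqrt m)/2\}^{1/2}$, and this constant is sharp. Within that distance we determine the minimax exponent when direct effects are allowed. For binary outcomes without carryover or direct effects, we also give a necessary and sufficient condition for exact identification.

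## 1. Introduction

An adaptive intervention needs a rule for deciding who is doing poorly and a plan for what to offer them. A SMART randomizes the plan and usually fixes the rule in its protocol (Murphy, 2005). In the restricted design, all non-responders receive more intensive care and no responder does. The trial can rank the intensive options. It contains no comparison showing whether those just past the response threshold needed intensive care at all. The usual remedy is to randomize the response criterion itself (Lei et al., 2012).

A hybrid SMART-MRT adds digital prompts that are randomized many times per participant (Nahum-Shani et al., 2022). If prompts affect the proximal outcomes, and these outcomes determine response status, then some participants cross the threshold by the luck of their prompts. We ask how far the threshold can be moved before the trial has nothing more to say about the resulting regime.

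### 1.1 The M-Bridge Study and Existing Analyses

In the M-Bridge study, students reported their drinking after prompts randomized 1:1, and only those whose reports indicated heavy drinking were offered a bridge to further care (Patrick et al., 2020). Motivated by this study, Li, Nahum-Shani and Dempsey (2026) formulated a general hybrid design in which response status is a function of the micro-randomized history. They estimate marginal and synergistic effects of the prompts and of the embedded dynamic treatment regimes (DTRs). Every such regime uses the trial's own response rule. Work on the distal effects of prompts (Qian, 2025; Wolf, Mitra and Ertefaie, 2026) varies the prompt policy, within the treatments that the trial makes possible.

Two other literatures are close to our question. First, prompts could serve as instruments for response status. Results on several instruments require an exclusion restriction and a form of monotonicity, and they describe latent groups of compliers (Imbens and Angrist, 1994; Mogstad, Torgovitsky and Walters, 2021). Borusyak and Hull (2023) build instruments from many random shocks when the map from shocks to exposure is known. Here that map differs between participants and is unknown.

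Second, a response threshold creates a regression discontinuity. Effects away from the cutoff have been obtained from smoothness (Dong and Lewbel, 2015) or from conditional independence given covariates (Angrist and Rokkanen, 2015). The closest work is that of Eckles, Ignatiadis, Wager and Wu (2025). They treat noise in the running variable as a source of randomization and require a known noise distribution. In a hybrid trial, the distribution of the prompts is known, but that of the noise they induce is not.

To our knowledge, three questions remain open: (1) whether a hybrid trial can evaluate a response rule that it did not use; (2) whether this requires a common direction of the prompt effects; and (3) how far from the original rule an evaluation can reach.

### 1.2 Our Contributions

First, we construct a weight that makes responders just below the threshold represent non-responders just above it. Each participant's own micro-randomizations determine the direction and size of the reweighting. We need neither monotonicity nor continuity of outcomes across participants.

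Second, under Assumptions 1 and 2 and the asymptotic regime (3), we find the sharp distance at which consistent evaluation becomes impossible. Below that distance, our estimator attains the minimax exponent whenever direct effects are allowed. The exponent changes form at half the distance.

Third, for binary outcomes without carryover or direct effects, we characterize exact identification in a trial of any length.

The weight is an incremental change of the randomization probability (Kennedy, 2019), truncated as in Ionides (2008). The sample size threshold for importance sampling is due to Chatterjee and Diaconis (2018), and two transitions of the kind we find occur for sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005). Our contribution is to show that a participant-specific change of the prompt probability can imitate a change of the response rule, and that no other method has a better exponent.

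Section 2 introduces the design and the estimand. Section 3 presents the estimator and its optimality. Section 4 treats exact identification, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Study Design and Notation

We consider $n$ independent, identically distributed participants assigned to the same first-stage option. Stage 1 has $m$ decision points. The prompts $A_1,\dots,A_m$ are independent Bernoulli$(1/2)$ variables, and we write $\varepsilon_t=2A_t-1$. The proximal outcome following $A_t$ is $Y_t\in[0,1]$, and the *score* is $S=\sum_{t\le m}Y_t$.

A participant is a responder if $S<c$. Responders continue with $Z_2=0$, and non-responders are randomized 1:1 to $Z_2\in\{-1,1\}$. An outcome $U\in[0,1]$ is measured in Stage 2.

### 2.2 Potential outcomes and dynamic treatment regimes

Fix a second-stage option $z_2$. For a Stage 1 prompt sequence $\bar a$, let $Y_t(\bar a)$ be the potential proximal outcome. Let $U_1(\bar a)$ and $U_0(\bar a)$ be the potential Stage 2 outcomes under $z_2$ and under continuation. Any Stage 2 prompts are randomized as in the trial, and their randomness is included in these outcomes. The collection of a participant's potential outcomes is denoted by $\vartheta$.

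**Assumption 1 (Causal Identification).** Observed outcomes equal the potential outcomes under the assignments received. The Stage 1 prompts, the coin used for $Z_2$, and $\vartheta$ are mutually independent.

Positivity fails by design, since $U_0$ is never observed when $S\ge c$.

### 2.3 Causal Estimands

The scientific question is what would be lost by raising the threshold from $c$ to $c+h$. If a participant's score ignores the prompts and exceeds $c$, that participant's $U_0$ can never be observed. We therefore change the rule only for participants whose data show that prompts matter.

A participant's average prompt effect on the score is
$$
\delta(\vartheta)=\frac1m\sum_{t=1}^m\{E(S\mid\vartheta,A_t=1)-E(S\mid\vartheta,A_t=0)\}=\frac2m\sum_{t=1}^mE(\varepsilon_tS\mid\vartheta).
$$
Let $\ell$ be a bound on the length of carryover (see Assumption 2), and put $B_t=\sum_{s=t}^{\min(t+\ell,m)}Y_s$. For each participant, the analyst draws independent screening indicators $J_t\sim\text{Bernoulli}(\eta)$, with $\eta=1/\log n$. For a chosen $\delta_0>0$, set
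$$
\hat\delta=\frac{2}{\eta m}\sum_{t=1}^mJ_t\varepsilon_tB_t,\qquad G=1\{|\hat\delta|\ge\delta_0\}. \tag{1}
$$
The regime that gives $z_2$ when $S\ge c+hG$ can be implemented at the end of Stage 1, but it is not embedded in the SMART. Our estimand compares it with the embedded regime.

**(T.D)** (**T**hreshold effect for **D**TRs) The difference in mean outcome, per unit change of the threshold for $S/m$:
$$
\Delta=\frac mh\,E\big[G\,1\{c\le S<c+h\}\,\{U_1(\bar A)-U_0(\bar A)\}\big]. \tag{2}
$$
The scaling keeps $\Delta$ of order one when $S/m$ has a bounded density. Corollary 3 gives a condition under which $G$ can be dropped.

## 3. Estimation and Minimax Rates

### 3.1 Modeling Assumptions

**Assumption 2.** For known $\ell\ge0$ and constants $L\ge0$ and $K>0$:

- **(a) Carryover.** $Y_t(\bar a)$ depends on $\bar a$ only through $a_s$ with $t-\ell\le s\le t$.
- **(b) Direct effects.** Changing one coordinate of $\bar a$ changes $U_0(\bar a)$ and $U_1(\bar a)$ by at most $L/m$.
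- **(c) Spread.** $P(x\le S\le x+\sqrt m)\le K/\sqrt m$ for every $x$.

The distribution of $\vartheta$ is otherwise unrestricted. Outcomes may have arbitrary trends and serial dependence, and prompt effects may change sign between participants and over time. Taking $L=0$ gives the exclusion restriction, while $L>0$ lets the prompts jointly have a direct effect of order one. Condition (c) involves only observed data.

We keep $\ell,L,K,\delta_0$ fixed and let $n\to\infty$. For a fixed $a\in(0,1)$, we suppose that
$$
n^{a}\le m\le n^{2-a},\qquad h\ge\frac{\sqrt m}{\log n},\qquad \frac h{h_*}\to\xi\in[0,\infty), \tag{3}
$$
where
$$
N=\frac n{\sqrt m},\qquad h_*=\delta_0\sqrt{\frac{m\log N}{2}}.
$$
Up to a constant, $N$ bounds the expected number of participants within $\sqrt m$ of the threshold.

**Example.** Let $c=m/2$ and $Y_t=\mu/m\pm\delta\varepsilon_t/2$, where $0<\delta<1/2$. Here $\mu$ is uniform on $[m/4,3m/4]$, and the sign is an independent, equiprobable trait of the participant. Let $U_0=U_1=1\{\mu\ge c\}$, so that stepping up has no effect.

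By symmetry, every prompt is uncorrelated with response status, so the usual instrumental variable estimator has no first stage. A direct comparison of the bands $[c,c+h)$ and $[c-h,c)$ also fails. For $h=x\delta\sqrt m/2$, its expectation on the scale of (2) tends to
$$
\frac2x\int_0^x\{2\Phi(v)-1\}\,dv>0.
$$
Proposition 1 applies to this population.

### 3.2 Estimation

Lowering the prompt probability slightly moves a participant's score by an amount proportional to $\delta(\vartheta)$, with almost no change in the shape of its distribution. We choose the change separately for each participant, so that every score moves down by $h$.

**Step 1: Choosing the change of probability.** Call a decision point *free* if no screened point lies within distance $\ell$ of it, and let $\mathcal F$ be the set of free points. By Assumption 2(a), $\hat\delta$ does not depend on the free prompts. Put $\varphi=(1-\eta)^{2\ell+1}$ and
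$$
u=\frac{2h}{\varphi m\hat\delta}\ \text{ if }G=1,\qquad u=0\ \text{ otherwise},\qquad \Lambda=\prod_{t\in\mathcal F}(1-u\varepsilon_t). \tag{4}
$$
Under (3), $|u|<1/2$ for large $n$. Thus $\Lambda$ is the likelihood ratio for delivering the free prompts with probability $(1-u)/2$.

**Step 2: Comparing the two bands.** Define
$$
\gamma(\xi)=\begin{cases}\tfrac12-\xi^2,&0\le\xi\le\tfrac12,\\[2pt](1-\xi)^2,&\tfrac12\le\xi<1.\end{cases}
$$
With $M=N^{1-\gamma(h/h_*)}$ and $\mathbb P_n$ the sample mean, the estimator is
$$
\hat\Delta=\frac mh\,\mathbb P_n\Big[GU\Big\{2\cdot1\{Z_2=z_2\}\,1\{c\le S<c+h\}-\min(\Lambda,M)\,1\{c-h\le S<c\}\Big\}\Big]. \tag{5}
$$
It requires no outcome model and no knowledge of $K$ or $L$.

**Proposition 1.** *Suppose that (3) holds with $\xi<1$. Uniformly over populations satisfying Assumptions 1 and 2,*
$$
\{E(\hat\Delta-\Delta)^2\}^{1/2}\le N^{-\gamma(\xi)+o(1)}+m^{-1/2+o(1)}.
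$$

Let $\mathcal R_n$ be the minimax root mean squared error for $\Delta$ over the same populations.

**Proposition 2.** *Suppose that (3) holds, $K\ge2$, $\delta_0<1/2$, and $m/3\le c\le2m/3$.*

1. *If $\xi<1$, then $\mathcal R_n\ge N^{-\gamma(\xi)+o(1)}$.*
2. *If $\xi>1$, then $\liminf\mathcal R_n\ge1-1/\xi$.*
3. *If $L>0$, then $\mathcal R_n\ge\{1+o(1)\}Lh/(2m)=m^{-1/2+o(1)}$.*

Under these conditions, $h_*$ is the sharp limit of consistent evaluation. For $\xi<1$ and $L>0$, the two propositions give
$$
\boxed{\ \mathcal R_n=n^{o(1)}\max\{N^{-\gamma(\xi)},\,m^{-1/2}\}.\ }
$$
The same formula holds for $L=0$ whenever the first term is the larger one, and in particular whenever $m\ge n^{2/3}$.

**Corollary 3.** *Restrict the model to populations with $|\delta(\vartheta)|\ge\delta_0$ almost surely, and replace $G$ by $1$ in (2), so that the threshold changes for everyone. Propositions 1 and 2 continue to hold, with the estimator's screening cutoff lowered to $\delta_0-\eta$.*

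**Remark 1 (Monotonicity).** The populations used for parts 1 and 2 of Proposition 2 have a common, known prompt effect, no carryover and no direct effects. Assuming these properties would improve neither $h_*$ nor $\gamma$.

**Remark 2 (The two transitions).** In the lower bound, the participants who are hardest to learn about have mean score near $c+\min(2\xi,1)h_*$. For $\xi<1/2$, some of them become responders by chance, and the error comes from their large weights. For $1/2<\xi<1$, they are at the limit of what the sample can reveal. For $\xi>1$, a fixed fraction of the band affected by the new rule consists of participants who are essentially never observed as responders.

## 4. Exact Identification for Binary Outcomes

The preceding results need a long first stage. We now allow any $m$ and assume that $Y_t\in\{0,1\}$, $\ell=0$, $L=0$, and $c\in\{1,\dots,m\}$. Assumption 2(c) is not needed. Call decision point $t$ *flagged* if $Y_t=1$, and let $Q=\sum_t\varepsilon_tY_t$. Then $2Q/m$ is the participant's own estimate of the prompt effect.

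Let $e_i^1$ and $e_i^0$ be the elementary symmetric polynomials of degree $i$ in the signs $\varepsilon_t$ at the flagged and unflagged points, respectively. On $\{S=s\}$, any function of $Q$ has a unique expansion
$$
\chi(Q)=\sum_{i=0}^s\chi_i\,e_i^1,
$$
its Krawtchouk expansion. For $s\ge c$, the $U_1$ part of an effect at score $s$ is identified by the second-stage randomization. It therefore suffices to study $U_0$.

**Proposition 4.** *In this model, under Assumption 1, let $c\le s\le m$.*

1. *For $0\le i\le s$,*
$$
E[U_0\,e_i^1\,1\{S=s\}]=(-1)^iE[U_0\,e_i^0\,1\{S=s-i\}]. \tag{6}
$$
2. *The functional $E[U_0\,\chi(Q)1\{S=s\}]$ is identified throughout the model if and only if $\chi_i=0$ for every $i\le s-c$.*
3. *If $s-c\le\kappa m$ with $\kappa\le1/2$, then $E[U_0\,1\{2|Q|/m\ge\delta_0,\ S=s\}]$ differs from an identified functional by at most*
$$
2P(S=s)\exp\big[-m\{\delta_0^2/8-H(\kappa)\}\big],
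$$
*where $H(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$.*

Identity (6) moves the component of degree $i$ exactly $i$ steps down the score. Components that arrive among the responders are identified, and the others are not. For small $\kappa$, part 3 gives identification up to an exponentially small error at distances proportional to $m$.

## 5. Discussion

We have shown that the micro-randomizations in a hybrid trial carry information about its response rule. Because prompts are repeated, the analyst can learn each participant's direction and strength of response to them. The prompts can then be reweighted to imitate a different threshold, out to the sharp distance $h_*$.

Our work has several limitations. First, the reach is modest. On the scale of the mean proximal outcome it is $\delta_0\{\log N/(2m)\}^{1/2}$, so large changes of the rule still need their own randomization. Second, we assume 1:1 prompts, a fixed transition time and a known bound on carryover. M-Bridge itself has four decision points and stops monitoring at the first heavy-drinking report, so our results do not apply to it directly. Third, the rates suppress subpolynomial factors, and we have not studied finite-sample performance or confidence intervals. Finally, we leave open the boundary $\xi=1$ and the necessity of the term $m^{-1/2}$ when $L=0$.

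## Appendix A. Proof of Proposition 1

Write $x\lesssim y$ if $x\le y(\log n)^C$ for large $n$, with $C$ depending only on the fixed constants. A quantity is *negligible* if it is smaller than every power of $n$. All bounds are uniform over the model.

We use two published inequalities.

- **McDiarmid (1989).** If a function $f$ of $m$ independent variables changes by at most $d$ when one variable changes, then $P(|f-Ef|>x)\le2\exp\{-2x^2/(md^2)\}$.
- **Chen and Shao (2004, Theorem 2.6).** If $X_1,\dots,X_m$ are centered and $\ell$-dependent, and their sum has variance one, then the Kolmogorov distance of the sum from the standard normal law is at most $C_\ell\sum_tE|X_t|^3$.

Let $\mathcal G$ be generated by $\vartheta$, the screening indicators and the prompts that are not free. Then $G$ and $u$ are $\mathcal G$-measurable, and the free prompts are independent and fair given $\mathcal G$. By (3) and (4),
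$$
mu^2\le\frac{4h^2}{\varphi^2m\delta_0^2}=\{2\xi^2+o(1)\}\log N. \tag{7}
$$
Hence $E(\Lambda\mid\mathcal G)=1$, and $E(\Lambda^2\mid\mathcal G)\le e^{mu^2}$ is bounded by a power of $n$. By Cauchy–Schwarz, $E(\Lambda1_E)$ is negligible whenever $P(E)$ is negligible.

**A.1. Localization.** Let $\mu=E(S\mid\vartheta)$ and $E_0=\{|\mu-c|\le\sqrt m\log n\}$. One prompt changes $S$ by at most $\ell+1$. McDiarmid's inequality therefore gives
$$
P\{|S-\mu|\le(\ell+1)\sqrt m\mid\vartheta\}\ge1-2e^{-2}>1/2.
$$
Together with Assumption 2(c), this yields
$$
P(E_0)\le2P\{|S-c|\le\sqrt m(\log n+\ell+1)\}\lesssim m^{-1/2}. \tag{8}
$$
Since $h=O(\sqrt{m\log n})$, the event $E_0^c\cap\{|S-c|\le h\}$ implies $|S-\mu|>\tfrac12\sqrt m\log n$ for large $n$. Its probability is negligible.

**A.2. The size of the shift.** Define
$$
b=\sum_{t\in\mathcal F}E(\varepsilon_tS\mid\mathcal G)=\sum_{t\in\mathcal F}E(\varepsilon_tB_t\mid\mathcal G).
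$$
The screening indicators are independent of the prompts and of $\vartheta$. Also, $P(t\in\mathcal F)=\varphi$ for all but at most $2\ell$ values of $t$. It follows that
$$
E(b\mid\vartheta)=\varphi m\delta(\vartheta)/2+O(1),\qquad E(\hat\delta\mid\vartheta)=\delta(\vartheta).
$$
Given $\vartheta$, both $b$ and $\eta m\hat\delta/2$ are sums of $m$ bounded terms. The $t$th term depends only on the pairs $(J_s,\varepsilon_s)$ with $|s-t|\le2\ell$. By McDiarmid's inequality, outside an event of negligible probability,
$$
|\hat\delta-\delta(\vartheta)|\le\frac{2\log^2n}{\sqrt m},\qquad |b-\varphi m\hat\delta/2|\le3\sqrt m\log^2n. \tag{9}
$$
Let $E_1\in\mathcal G$ be the event that (9) holds. On $E_1\cap\{G=1\}$, for large $n$,
$$
|b|\ge m\delta_0/4,\qquad |ub-h|=|u|\,|b-\varphi m\hat\delta/2|\lesssim1. \tag{10}
$$

**A.3. Reweighting imitates a shift.** Condition on $\mathcal G$ and work on $E_1\cap\{G=1\}$. Let $P_0$ be the conditional law, and let $P_u$ have density $\Lambda$ with respect to $P_0$. Under $P_u$, the free signs are independent with mean $-u$. Denote the corresponding means and variances of $S$ by $\mu_0,\mu_u$ and $\sigma_0^2,\sigma_u^2$.

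Each $Y_t$ is a bounded function of at most $\ell+1$ free signs. Its multilinear expansion gives
$$
E_uY_t=E_0Y_t-u\sum_{s\in\mathcal F}E_0(\varepsilon_sY_t)+O(u^2).
$$
Summing over $t$ and using (7) and (10), we obtain
$$
|\mu_u-(\mu_0-h)|\le|ub-h|+O(mu^2)\lesssim1.
$$
Under both laws, the covariance of $Y_s$ and $Y_t$ vanishes for $|s-t|>\ell$. Each remaining covariance changes by $O(|u|)$, so $|\sigma_u^2-\sigma_0^2|\lesssim\sqrt m$. The free signs are orthonormal and centered under $P_0$, so Bessel's inequality gives
$$
\sigma_0^2\ge\sum_{t\in\mathcal F}\{E_0(\varepsilon_tS)\}^2\ge b^2/m\ge m\delta_0^2/16.
$$
Consequently $|\sigma_u/\sigma_0-1|\lesssim m^{-1/2}$.

Under either law, the sequence $(Y_t)$ is bounded and $\ell$-dependent. The Chen–Shao inequality places $S$ within Kolmogorov distance $O(m^{-1/2})$ of the normal law with the same mean and variance. The laws $\mathcal N(\mu_u,\sigma_u^2)$ and $\mathcal N(\mu_0-h,\sigma_0^2)$ are at distance $\lesssim m^{-1/2}$. Therefore
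$$
\big|P_u(c-h\le S<c)-P_0(c\le S<c+h)\big|\lesssim m^{-1/2}. \tag{11}
$$

**A.4. Bias before truncation.** The first term of (5) is unbiased for the $U_1$ part of (2). Without truncation, the absolute bias is therefore $m/h$ times
$$
\Big|E\big[GU_0(\bar A)\Lambda1\{c-h\le S<c\}\big]-E\big[GU_0(\bar A)1\{c\le S<c+h\}\big]\Big|. \tag{12}
$$
By A.1 and A.2, we may restrict both expectations to $E_0\cap E_1$ at negligible cost.

Put $\bar U=E\{U_0(\bar A)\mid\vartheta\}$. Assumption 2(b) and McDiarmid's inequality show that $|U_0(\bar A)-\bar U|\le L\log n/\sqrt m$ outside an event of negligible probability. Replacing $U_0(\bar A)$ by $\bar U$ thus changes (12) by $\lesssim P(E_0)m^{-1/2}$, up to negligible terms.

Since $\bar U$ is $\mathcal G$-measurable, (11) bounds what remains by the same amount. By (8), expression (12) is $\lesssim1/m$. As $m/h\lesssim\sqrt m$, the bias is $\lesssim m^{-1/2}$.

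**A.5. Truncation and variance.** Take $r=1$ if $\xi\le1/2$, and $r=1/\xi-1$ otherwise. In both cases $0<r\le1$, and
$$
\gamma(\xi)=\frac r{1+r}-r\xi^2,\qquad M=N^{r\xi^2+1/(1+r)+o(1)}.
$$
Taylor expansion gives
$$
\tfrac12\{(1-u)^{1+r}+(1+u)^{1+r}\}=1+\tfrac12r(1+r)u^2+O(u^4).
$$
By (7), it follows that
$$
E(\Lambda^{1+r}\mid\mathcal G)\le T:=N^{r(1+r)\xi^2+o(1)}.
$$
We now use $(\Lambda-M)_+\le\Lambda^{1+r}M^{-r}$ and $\min(\Lambda,M)^2\le\Lambda^{1+r}M^{1-r}$, restricting to $E_0$ as before. The additional bias due to truncation is
$$
\lesssim\sqrt m\,P(E_0)\,TM^{-r}\le N^{-\gamma(\xi)+o(1)}.
$$
The variance of $\hat\Delta$ is
$$
\lesssim\frac mn\,P(E_0)\,(1+TM^{1-r})\lesssim\frac{1+TM^{1-r}}N\le N^{-2\gamma(\xi)+o(1)}.
$$
The omitted terms are negligible. Combining these bounds with A.4 proves the proposition. ∎

## Appendix B. Proofs of Proposition 2 and Corollary 3

Suppose that two populations have estimands differing by $g$, and that the laws of their samples are at total variation distance $d$. Integrating the two squared errors against the minimum of the two laws gives Le Cam's bound,
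$$
\mathcal R_n\ge\tfrac12g\sqrt{1-d}. \tag{13}
$$

All our populations share the same Stage 1. Let $\delta_1=\delta_0+\eta$, which is less than $1/2$ for large $n$. Let $\mu$ be uniform on $[m/4,3m/4]$, and set
$$
Y_t=\mu/m+\delta_1\varepsilon_t/2,\qquad S=\mu+\delta_1W/2,\qquad W=\sum_t\varepsilon_t.
$$
Outcomes under both intensive options are zero. The outcomes $Y_t$ lie in $[0,1]$, there is no carryover, and $S$ has density at most $2/m$. Since $\delta(\vartheta)=\delta_1$, the argument for (9) shows that $P(G=0\mid\mu)$ is negligible, uniformly in $\mu$.

For fixed $y\ge0$ and $\mu\ge c+yh_*$, Hoeffding's inequality gives
$$
P(S<c\mid\mu)\le p_n(y):=\exp\Big(-\frac{2y^2h_*^2}{\delta_1^2m}\Big)=N^{-y^2+o(1)}. \tag{14}
$$

**Part 1.** Let $y=\min(2\xi,1)$, so that $y\ge\xi$. Let
$$
\mathcal H=\{c+yh_*\le\mu\le c+yh_*+\sqrt m\},
$$
which has probability $2/\sqrt m$. In the two populations, $U_0$ does not depend on the prompts and is Bernoulli$(1/2\pm\tau1_{\mathcal H})$ given $\mu$. We take
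$$
\tau=\tfrac18\min\big[1,\{Np_n(y)\}^{-1/2}\big]=N^{-(1-y^2)/2+o(1)}.
$$
The observed laws differ only in the outcomes of responders in $\mathcal H$. The Kullback–Leibler divergence between the two Bernoulli laws is at most $16\tau^2$. Hence the divergence between the samples is at most $32Np_n(y)\tau^2\le1/2$, and Pinsker's inequality gives $d\le1/2$.

For $\mu\in\mathcal H$, the event $c\le S<c+h$ requires $\delta_1W/2\in[c-\mu,c+h-\mu)$. Consider the rightmost part of this interval, of length $\min(h,\sqrt m)$. It contains $m^{1/2+o(1)}$ support points of $\delta_1W/2$, each of absolute value at most $\{y-\xi+o(1)\}h_*$. At support points with $|w|\le m/2$, Stirling's formula gives
$$
P(W=w)=m^{-1/2}\exp\{-w^2/(2m)+O(1+w^4/m^3)\}.
$$
Thus $P(c\le S<c+h,\ G=1\mid\mu)\ge N^{-(y-\xi)^2+o(1)}$, uniformly on $\mathcal H$. Since $(m/h)P(\mathcal H)=N^{o(1)}$, the estimands differ by
$$
g\ge N^{-(1-y^2)/2-(y-\xi)^2+o(1)}=N^{-\gamma(\xi)+o(1)}.
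$$
Part 1 follows from (13).

**Part 2.** Fix $1<y<y'<\xi$, and let $\mathcal H=\{c+yh_*\le\mu\le c+y'h_*\}$. Compare $U_0=0$ with $U_0=1_{\mathcal H}$. The samples can be coupled to agree unless a participant in $\mathcal H$ is a responder. By (14),
$$
d\le nP(\mathcal H)p_n(y)=N^{1-y^2+o(1)}\to0.
$$
The conditional standard deviation of $S$ is $O(\sqrt m)=o(h_*)$. Participants in $\mathcal H$ therefore satisfy $c\le S<c+h$ and $G=1$ with probability tending to one. It follows that $g\to2(y'-y)/\xi$. Apply (13), and then let $y\downarrow1$ and $y'\uparrow\xi$.

**Part 3.** Compare $U_0=0$ with
$$
U_0(\bar a)=\min\{1,\ L(S(\bar a)-c)_+/m\}.
$$
One prompt changes $S$ by $\delta_1<1$, so Assumption 2(b) holds. Both choices vanish for responders, so $d=0$. On $[c,c+h)$, the density of $S$ is $\{2+o(1)\}/m$. Hence
$$
g=\{1+o(1)\}\,\frac mh\int_0^h\frac2m\,\frac{Lx}m\,dx=\{1+o(1)\}\frac{Lh}m,
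$$
and (13) completes the proof. ∎

**Proof of Corollary 3.** Appendix A is unchanged when the screening cutoff is any sequence tending to $\delta_0$. With cutoff $\delta_0-\eta$ and $|\delta(\vartheta)|\ge\delta_0$, (9) shows that $P(G=0)$ is negligible. Removing $G$ from (2) therefore changes the estimand negligibly. The populations used above all satisfy $\delta(\vartheta)\ge\delta_0$, and their separations remain valid with $G$ removed. ∎

## Appendix C. Proof of Proposition 4

**Part 1.** Summing over subsets $T\subseteq\{1,\dots,m\}$ of size $i$, we have
$$
e_i^1\,1\{S=s\}=\sum_T\Big(\prod_{t\in T}\varepsilon_tY_t\Big)1\Big\{\sum_{t\notin T}Y_t=s-i\Big\},
$$
$$
e_i^0\,1\{S=s-i\}=\sum_T\Big(\prod_{t\in T}\varepsilon_t(1-Y_t)\Big)1\Big\{\sum_{t\notin T}Y_t=s-i\Big\}.
$$
Given $\vartheta$, the outcome $U_0$ is constant and the factors in each summand are independent. Moreover, $E(\varepsilon_tY_t\mid\vartheta)=-E\{\varepsilon_t(1-Y_t)\mid\vartheta\}$. This proves (6).

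**Part 2.** If $i>s-c$, the right side of (6) involves only responders and is identified. This proves sufficiency.

Conversely, let $i$ be the least index with $\chi_i\ne0$, and suppose that $i\le s-c$. Give every participant $Y_t=A_t$ at $i$ decision points, $Y_t=1$ at $s-i$ others, and $Y_t=0$ at the rest. Then $S\ge s-i\ge c$, so $U_0$ is never observed.

The event $S=s$ occurs exactly when the first $i$ of these points are all prompted. Given this event, $e_j^1$ has mean $\binom ij$. Therefore
$$
E[\chi(Q)1\{S=s\}]=2^{-i}\sum_{j\le i}\binom ij\chi_j=2^{-i}\chi_i\ne0.
$$
The choices $U_0=0$ and $U_0=1$ give the same observed law and different values of the functional.

**Part 3.** Let $\chi(Q)=1\{2|Q|/m\ge\delta_0\}$, and let $E_*$ denote expectation under $s$ independent fair signs. The polynomials $e_i^1$ are orthogonal under $E_*$, with $E_*(e_i^1)^2=\binom si$ and $|e_i^1|\le\binom si$. Hoeffding's inequality then gives
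$$
|\chi_i|=\frac{|E_*(\chi e_i^1)|}{\binom si}\le E_*\chi\le2e^{-\delta_0^2m/8}.
$$
Removing the terms of degree at most $s-c$ leaves an identified functional, by part 2. The removed function is bounded in absolute value by
$$
2e^{-\delta_0^2m/8}\sum_{i\le\kappa m}\binom mi\le2e^{-\delta_0^2m/8+mH(\kappa)}.
$$
Since $0\le U_0\le1$, the claim follows. ∎
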